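# Bayesian Consistency and Minimax Rates for a Nonparametric Stationary Markov Model without Compactness

Claude

*Autonomous unpublished manuscript*

We study the posterior distribution of the mixing measure in a Markov model whose transition density is the conditional density of a bivariate mixture. Chae and Walker proved Wasserstein consistency, without a rate, when the parameter set is bounded. We allow it to be unbounded. For general kernels, Kullback–Leibler support yields consistency for the mixing measure conditioned on a ball, a statement that contains their theorem. The conditioning cannot be removed for arbitrary priors, because mass can escape to states that the chain has not visited. For Dirichlet process priors on the whole line we show that no mass escapes, under a drift condition for normal kernels and a moment condition for Student $t$ kernels. The posterior then contracts at the exact minimax rate. For normal kernels this is $(\log n)^{-1/2}$, improving adaptively to $\log\log n/\log n$ when the true mixing measure has compact support. For Student $t$ kernels it is $1/\log n$.

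*Keywords:* Dirichlet process, minimax rate, mixtures, nonparametric Markov model, posterior contraction, Wasserstein metric.

## 1. Introduction

Bivariate mixtures give Markov models in which the transition density and the stationary density are both explicit [2]. In such a model a real-valued chain $\mathbf X=(X_n)_{n\ge0}$ moves according to
$$f_P(y|x)=\frac{\int k_\theta(y,x)\,dP(\theta)}{\int k_\theta(x)\,dP(\theta)},$$
where $P$ is an unknown distribution on a set $\Theta$. Our question is how well the posterior recovers $P$ from one trajectory.

Consistency for transition densities is treated in [1, 8, 19], and contraction rates in Hellinger-type distances in [10, 15]. The closest work is that of Chae and Walker [4]. Their main result, Theorem 3.2, gives Wasserstein consistency for $P$. It requires a bounded $\Theta$, a compact class of mixing measures and a Lipschitz kernel, and it provides no rate. We know of no later Wasserstein result for this model with a nonparametric $P$.

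More is known for i.i.d. data. Posterior rates for mixing measures are given in [3, 16, 17]. The minimax rates $(\log n)^{-1/2}$ and $\log\log n/\log n$ for normal deconvolution are found in [5] and [21]. In that setting an unbounded $\Theta$ is no obstacle to weak consistency, by Schwartz's theorem [18]: a distant component of weight $1/2$ would produce half of the sample.

A chain, however, may never reach a distant component. The measures $P_0$ and $\frac12P_0+\frac12\delta_\theta$ then have almost the same likelihood, and no uniformly consistent test separates $P_0$ from these alternatives. This paper addresses that difficulty in three steps.

1. For general kernels, escape of mass to infinity is the only way in which consistency can fail (Theorem 3.1). This contains Theorem 3.2 of [4] and needs neither compactness nor Lipschitz conditions.
2. Escape does occur for some priors, and no lower bound on prior mass can prevent it (Theorem 3.2).
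3. For the Dirichlet process with, for example, a normal base measure, we rule out escape for normal and Student $t$ location kernels and obtain the minimax rates up to constants (Theorems 4.1–4.3). The rates are new for this model even when $P_0$ has compact support.

The main new argument is Lemma 5.7. In place of a test, it compares a mixing measure having distant mass with one in which that mass is replaced by a very small mass at the edge of the data. The second measure has at least half the likelihood and is far more probable under the prior.

Section 2 describes the model. Consistency is treated in Section 3 and rates in Section 4. Section 5 contains the proofs.

We use the following notation. For densities, $d_V(f,g)=\int|f-g|$, $v=d_V/2$, and $K(f,g)$ is the Kullback–Leibler divergence. The $L_1$-Wasserstein distance $d_W(P,Q)$ is the supremum of $\int\psi\,d(P-Q)$ over 1-Lipschitz $\psi$. The standard normal density is $\phi$. The symbols $c,C$ denote positive constants that may change from line to line, and $\lesssim$ means inequality up to such a constant.

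## 2. Model and prior

Let $\Theta$ be a closed subset of a Euclidean space, and let $k_\theta(y,x)$ be jointly measurable bivariate densities. Write $k_\theta(x)=\int k_\theta(y,x)dy$ and $k_\theta(y|x)=k_\theta(y,x)/k_\theta(x)$. For a locally finite measure $Q$ on $\Theta$, put
$$f_Q(y,x)=\int k_\theta(y,x)dQ(\theta),\qquad f_Q(x)=\int k_\theta(x)dQ(\theta),\qquad f_Q(y|x)=\frac{f_Q(y,x)}{f_Q(x)}.$$
Multiplying $Q$ by a constant does not change $f_Q(\cdot|\cdot)$.

The prior $\Pi$ is carried by a class $\mathscr P$ of probability measures with $f_P(y,x)>0$ and $f_P(x)<\infty$ everywhere. The data $X_0,\dots,X_n$ come from a stationary positive Harris chain with transition density $f_0=f_{P_0}$, where $P_0\in\mathscr P$. Its stationary law is $\nu_0$. If every $k_\theta$ has equal marginals, then $f_P(\cdot)$ is the stationary density of $f_P(\cdot|\cdot)$.

As in [4], the posterior is $\Pi^n(A)=L_{nA}/I_n$, where
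$$R_n(P)=\prod_{i=1}^n\frac{f_P}{f_0}(X_i|X_{i-1}),\qquad L_{nA}=\int_AR_n\,d\Pi,\qquad I_n=L_{n\mathscr P}.$$

For rates we use the Dirichlet process $\mathrm{DP}(\alpha,G_0)$ on $\mathbb R$ [7], under the following condition.

(**G**) $G_0$ has a log-concave density $g$ with $g(\theta)\gtrsim e^{-C\theta^2}$.

Every normal, Laplace or logistic distribution qualifies. Log-concavity gives
$$g(\theta+t)\le e^{-ct}g(\theta)\quad\text{for }t\ge0\text{ and all large }\theta,\tag{2.1}$$
and likewise in the left tail.

### 2.1. Symmetric normal mixtures

Here $\Theta=\mathbb R$, and $k_\theta$ is the bivariate normal density with mean $(\theta,\theta)$, known common variance and known correlation $\rho\in(-1,1)$. We rescale so that the variance is one.

### 2.2. Copula-based kernels

Let $k$ be the Student $t$ density with $d>0$ degrees of freedom, and let $\Psi$ be its distribution function. With the Farlie–Gumbel–Morgenstern copula, the kernel is
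$$k_{\theta,\beta}(y,x)=k(y-\theta)k(x-\theta)\big[1+\beta\{2\Psi(y-\theta)-1\}\{2\Psi(x-\theta)-1\}\big].$$
The mixing measure is $P\times\delta_\beta$, where $P$ is a distribution on $\mathbb R$ and $|\beta|\le\beta_{\max}<1$. This is the semiparametric example of [4] with the bound on the locations removed.

## 3. Posterior consistency with the Wasserstein metric

### 3.1. Consistency up to escape of mass

We use four conditions.

(**C**) For each $x$, we have $0<k_\theta(x)<\infty$, and $\theta\mapsto k_\theta(\cdot,x)$ is continuous into $L_1(\mathbb R)$.

(**T**) For each $x$ and $j$, $\int_{-j}^jk_\theta(y|x)dy\to0$ as $\|\theta\|\to\infty$.

(**I**) Let $Q\ne0$ be a locally finite vague limit of positive multiples of elements of $\mathscr P$. If $f_Q(x)<\infty$ and $f_Q(\cdot|x)=f_0(\cdot|x)$ for $\nu_0$-almost every $x$, then $Q$ is a multiple of $P_0$.

(**K**) $\Pi\big(P:\int K(f_0(\cdot|x),f_P(\cdot|x))d\nu_0(x)<\epsilon\big)>0$ for every $\epsilon>0$.

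Condition (**T**) is void when $\Theta$ is bounded. For kernels with equal marginals, (**I**) follows from ordinary identifiability of the bivariate mixture; see Lemma 5.2.

Let $\Theta_r=\{\theta\in\Theta:\|\theta\|\le r\}$, and let $P^r$ be $P$ conditioned on $\Theta_r$. If $P(\Theta_r)=0$, distances involving $P^r$ are taken to be infinite.

**Theorem 3.1.** *Assume (**C**), (**T**), (**I**) and (**K**). If $P_0(\Theta_r)>0$ and $P_0(\|\theta\|=r)=0$, then for every $\epsilon>0$,*
$$\Pi^n\big(d_W(P^r,P_0^r)>\epsilon\big)\to0\quad\text{almost surely}.$$
*If $P_0$ has a finite first moment, the posterior is almost surely consistent in $d_W$ if and only if, for every $\epsilon>0$, there is an $r$ with*
$$\Pi^n\Big(\int_{\|\theta\|>r}\|\theta\|dP>\epsilon\Big)\to0\quad\text{almost surely}.\tag{3.1}$$
*In particular, it is consistent whenever $\mathscr P$ is relatively compact in the Wasserstein space.*

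To recover Theorem 3.2 of [4], use their Lipschitz condition (M) to extend the kernel to the compact closure of $\Theta$. Then (**C**) holds, while (**T**) and (3.1) are void. Since their $\mathscr P$ is compact, (**I**) reduces to their identifiability condition. Our proof does not use the normalization of $k_\theta$. It uses stationarity only through the strong law, so any initial distribution is allowed.

The next theorem shows that (3.1) does not follow from the other conditions.

**Theorem 3.2.** *Suppose that $\Theta$ is unbounded, the kernels have equal marginals, and $k_\theta(x)\to0$ as $\|\theta\|\to\infty$ for each $x$. Let $\Pi_1$ be any prior giving no mass to $\{P:f_P(\cdot,\cdot)=f_0(\cdot,\cdot)\text{ a.e.}\}$. For every $\epsilon\in(0,1)$ and every $r$ there is a prior $\Pi_2$ such that the posterior of $\Pi=(1-\epsilon)\Pi_1+\epsilon\Pi_2$ satisfies*
$$\Pi^n\big(P:P(\|\theta\|>r)\ge1/2\big)\to1\quad\text{almost surely}.$$

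The prior $\Pi$ inherits (**K**) from $\Pi_1$, together with every lower bound on prior mass up to the factor $1-\epsilon$. Yet for large $r$ its posterior is not even weakly consistent.

### 3.2. Examples

Both families of Section 2 satisfy (**C**) and (**T**). They satisfy (**I**) at every $P_0$, because the marginal kernels have nonvanishing Fourier transforms and, given $P$, the bivariate density determines $\beta$.

Theorem 3.1 also covers normal kernels mixed over $(\mu,\sigma^2)\in\mathbb R\times[\sigma_1^2,\sigma_2^2]$, with $\sigma_1>0$ and $\rho$ fixed. Under $k_\theta$, the variables $(X_0+X_1)/2$ and $(X_1-X_0)/2$ are independent normals with variances $s=\sigma^2(1+\rho)/2$ and $s'=\sigma^2(1-\rho)/2$. Their joint characteristic function under the mixture is a Fourier transform in $\mu$ and a Laplace transform in $\sigma^2$, so it determines $P$.

One cannot mix freely over $\rho$ as well. The heat equation $\partial_sk_\theta=\frac12\partial_\mu^2k_\theta$, familiar from finite mixtures [12], gives
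$$\int k_\theta\,(\partial_s+\tfrac12\partial_\mu^2)\psi\;d\mu\,ds\,ds'=0$$
for every smooth $\psi$ compactly supported in the interior of $\Theta$. Adding a small multiple of $(\partial_s+\frac12\partial^2_\mu)\psi$ to a uniform density therefore changes the mixing measure without changing the chain. Thus the three-parameter example in Corollary 3.1 of [4] needs a further restriction, such as a fixed $\rho$.

## 4. Posterior contraction rates with the Wasserstein metric

For $a,B>0$, let $\mathscr D(a,B)$ be the class of $P_0$ for which $f_0(x)=\int\phi(x-\theta)dP_0(\theta)$ satisfies
$$\operatorname{sign}(x)f_0'(x)\le-af_0(x)\quad\text{for }|x|\ge B.\tag{4.1}$$
In the normal model, $\mathbb E(X_1-X_0|X_0=x)=(1-\rho)f_0'(x)/f_0(x)$. So (4.1) says that, outside a bounded interval, the drift points to the origin and is bounded away from zero.

The class $\mathscr P_M$ of all distributions on $[-M,M]$ is contained in $\mathscr D(1,M+1)$. Every log-concave $P_0$ lies in some $\mathscr D(a,B)$, as does every finite mixture of log-concave and compactly supported distributions.

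**Theorem 4.1.** *In the model of Section 2.1, let $\Pi=\mathrm{DP}(\alpha,G_0)$ satisfy (**G**). For all $a,B,M>0$ there is a constant $C$ such that*
$$\sup_{P_0\in\mathscr D(a,B)}\mathbb E\,\Pi^n\Big(d_W(P,P_0)>\frac{C}{\sqrt{\log n}}\Big)\to0,\tag{4.2}$$
$$\sup_{P_0\in\mathscr P_M}\mathbb E\,\Pi^n\Big(d_W(P,P_0)>C\,\frac{\log\log n}{\log n}\Big)\to0.\tag{4.3}$$

The prior does not depend on $n$, $a$, $B$ or $M$.

**Theorem 4.2.** *In the model of Section 2.2, let $P\sim\mathrm{DP}(\alpha,G_0)$ satisfy (**G**), and let $\beta$ be independent and uniform on $[-\beta_{\max},\beta_{\max}]$. There is a $p<\infty$, depending only on $d$, with the following property. For every $B>0$ there is a $C$ such that*
$$\sup\mathbb E\,\Pi^n\Big(d_W(P,P_0)+|\beta-\beta_0|>\frac C{\log n}\Big)\to0,$$
*where the supremum is over $\int|\theta|^pdP_0\le B$ and $|\beta_0|\le\beta_{\max}$.*

No estimator improves on these three rates.

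**Theorem 4.3.** *There is a $c>0$ such that*
$$\liminf_n\ \inf_{\hat P}\ \sup_{P_0\in\mathscr Q}\mathbb P\big(d_W(\hat P,P_0)\ge c\epsilon_n\big)\ge1/2$$
*in each of the following cases:*

1. *normal kernels, $\mathscr Q=\mathscr D(a,B)$ with $B>2a$, and $\epsilon_n=(\log n)^{-1/2}$;*
2. *normal kernels, $\mathscr Q=\mathscr P_M$, and $\epsilon_n=\log\log n/\log n$;*
3. *Student $t$ kernels with known $\beta_0$, $\mathscr Q=\mathscr P_M$, and $\epsilon_n=1/\log n$.*

We do not settle whether the Dirichlet process prevents escape for normal kernels when (4.1) fails. We have also not tried to minimize $p$.

## 5. Proofs

### 5.1. Proofs for Section 3

The first lemma is a form of Walker's martingale argument [20], which is also used in [4].

**Lemma 5.1.** *Let $\delta\ge0$ be a measurable function. Suppose that $v\big(\int f_P(\cdot|x)d\mu(P),f_0(\cdot|x)\big)\ge\delta(x)$ for every $x$ and every probability measure $\mu$ on $A$. Then*
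$$\sqrt{L_{nA}}\,\exp\Big\{\frac12\sum_{i<n}\delta(X_i)^2\Big\}$$
*is a nonnegative supermartingale with mean at most one.*

*Proof.* We may assume $\Pi(A)>0$. Then $L_{n+1,A}/L_{nA}=(\bar f/f_0)(X_{n+1}|X_n)$, where $\bar f$ is the average of $f_P$ under the posterior conditioned on $A$. The conditional mean of the square root of this ratio is the Hellinger affinity of $\bar f(\cdot|X_n)$ and $f_0(\cdot|X_n)$. The affinity is at most $(1-v^2)^{1/2}\le e^{-\delta(X_n)^2/2}$. □

**Lemma 5.2.** *If the kernels have equal marginals, then every $Q$ satisfying the hypothesis of (**I**) is finite, and $f_Q(\cdot,\cdot)=Q(\Theta)f_0(\cdot,\cdot)$ almost everywhere.*

*Proof.* Equality of the marginals gives $\int f_0(y|x)f_Q(x)dx=f_Q(y)$ for almost every $y$. For each $c>0$, the function $\min\{f_Q(\cdot),cf_0(\cdot)\}$ is therefore subinvariant. Being integrable, it is invariant, and hence a multiple of $f_0(\cdot)$. So $f_Q(\cdot)/f_0(\cdot)$ is a finite constant, and integration shows that the constant is $Q(\Theta)$. □

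#### 5.1.1. Proof of Theorem 3.1

The use of vague limits of mixing measures goes back to [13]. Define
$$e_r(x)=\inf_{j\in\mathbb N}\Big\{\int_{|y|>j}f_0(y|x)dy+\sup_{\|\theta\|>r}\int_{-j}^jk_\theta(y|x)dy\Big\},$$
where an empty supremum is zero. Then $e_r\le2$, and $e_r(x)\downarrow0$ by (**T**).

Let $h=\pi h_1+(1-\pi)h_2$, where $h_1$ is a density and $h_2$ is a mixture of the $k_\theta(\cdot|x)$ with $\|\theta\|>r$. Comparing the probabilities of $\{|y|>j\}$, and then using $v(h,h_1)\le1-\pi$, gives
$$1-\pi\le v(h,f_0(\cdot|x))+e_r(x),\qquad v(h_1,f_0(\cdot|x))\le2v(h,f_0(\cdot|x))+e_r(x).\tag{5.1}$$
Write $v_S(x)=v(f_S(\cdot|x),f_0(\cdot|x))$ and $\bar v(S)=\int v_S\,d\nu_0$.

*Step 1.* We claim that there are $\delta\in(0,1)$ and $r_0\ge r$ such that, for $r'\ge r_0$ and $P\in\mathscr P$,
$$\bar v(P^{r'})<\delta\quad\text{implies}\quad d_W(P^r,P_0^r)\le\epsilon.\tag{5.2}$$
Otherwise there are $r_m\to\infty$ and $S_m=P_m^{r_m}$ with $\bar v(S_m)\to0$ and $d_W(P^r_m,P_0^r)>\epsilon$. Along a subsequence, $v_{S_m}(x)\to0$ for all $x$ in a set $E$ with $\nu_0(E)=1$. For $x\in E$, the first inequality in (5.1) shows that the probability measures $k_\theta(x)dS_m(\theta)/f_{S_m}(x)$ are tight.

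Fix $x_0\in E$ and pass to a subsequence along which these measures converge weakly at $x_0$. Since $k_\theta(x_0)$ is positive and continuous in $\theta$, the measures $Q_m=S_m/f_{S_m}(x_0)$ converge vaguely to a locally finite $Q\ne0$.

For any $x\in E$, the measures $k_\theta(x)dQ_m$ converge vaguely to $k_\theta(x)dQ$, and their normalizations are tight. Their total masses are therefore bounded, and the convergence is weak. For each Borel set $A$, the function $\theta\mapsto\int_Ak_\theta(y|x)dy$ is bounded and continuous. Hence $f_Q(x)<\infty$ and $f_Q(\cdot|x)=f_0(\cdot|x)$.

Because $r_m\to\infty$, $Q$ is also a vague limit of multiples of $P_m$. By (**I**) it is a multiple of $P_0$. Thus $P_m^r\to P_0^r$ weakly on the compact set $\Theta_r$, which is a contradiction.

*Step 2.* Choose $r'\ge r_0$ with $\int e_{r'}d\nu_0<\delta$. By (**C**), the map $S\mapsto f_S(\cdot|x)$ is continuous from the probability measures on $\Theta_{r'}$, with the weak topology, into $L_1$. In particular, $\{S:\bar v(S)\ge\delta\}$ is compact.

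For $S$ in this set and a neighborhood $\mathcal U$ of $S$, put
$$o_{\mathcal U}(x)=\sup_{S'\in\mathcal U}v(f_{S'}(\cdot|x),f_S(\cdot|x)),\qquad \delta_S(x)=\tfrac12\{v_S(x)-o_{\mathcal U}(x)-e_{r'}(x)\}_+.$$
By dominated convergence, $\int\delta_S\,d\nu_0>0$ when $\mathcal U$ is small enough. By (5.1), Lemma 5.1 applies to $A=\{P:P^{r'}\in\mathcal U\}$ with the function $\delta_S$. It also applies to $A=\{P:P(\Theta_{r'})=0\}$ with the function $(1-e_{r'})_+$.

A nonnegative supermartingale is almost surely bounded. The strong law therefore gives $L_{nA}\le e^{-cn}$ eventually, for each of these sets. By (5.2) and compactness, finitely many of them cover $\{d_W(P^r,P^r_0)>\epsilon\}$.

On the other hand, (**K**), the strong law, Fubini's theorem and Fatou's lemma give $e^{c'n}I_n\to\infty$ almost surely for every $c'>0$. This proves the first assertion.

The equivalence with (3.1) follows from
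$$d_W(P,P^r)\le2\int_{\|\theta\|>r}\|\theta\|dP\le4d_W(P,P_0)+4\int(\|\theta\|-r/2)_+dP_0,$$
where the first inequality holds whenever $P^r$ is defined. Finally, $\|\theta\|$ is uniformly integrable over any relatively compact subset of the Wasserstein space. □

#### 5.1.2. Proof of Theorem 3.2

Start a chain from $\nu_0$ with transition density $f_P$. Since $\nu_0$ is absolutely continuous with respect to its stationary law, the empirical law of consecutive pairs converges to $f_P(\cdot,\cdot)$. The $\Pi_1$-mixture of the path laws is therefore singular to $\mathbb P$, and $I_n^{(1)}=\int R_nd\Pi_1\to0$ almost surely.

Choose integers $1=n_0<n_1<\cdots$ with $\mathbb P(\sup_{n\ge n_m}I_n^{(1)}>4^{-m})\le2^{-m}$. Put $a_n=2^{-m}$ for $n_m\le n<n_{m+1}$. Then $I_n^{(1)}/a_n\to0$ almost surely.

Next choose $\theta_j$ with $\|\theta_j\|>r$ and
$$\mathbb P\Big(\sum_{i<j}\frac{k_{\theta_j}(X_i)}{f_0(X_i)}>1\Big)\le2^{-j}.$$
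Let $\Pi_2$ give mass $a_j-a_{j+1}$ to $P_j=\frac12P_0+\frac12\delta_{\theta_j}$, for $j\ge1$. We have
$$f_{P_j}(y|x)\ge\frac{f_0(y|x)}{1+k_{\theta_j}(x)/f_0(x)}.$$
By the Borel–Cantelli lemma, almost surely $R_n(P_j)\ge e^{-1}$ for all large $n$ and all $j\ge n$. Hence $\int R_nd\Pi_2\ge a_n/e$ eventually, and the posterior mass of $\{P_j:j\ge1\}$ tends to one. □

### 5.2. Proofs for Section 4

Put $\ell=\log n$ and take $n$ large. Constants and $o(1)$ terms are uniform over the class of true parameters under consideration. An event holds *with high probability* if its probability tends to one uniformly. A set is *negligible* if its expected posterior mass tends to zero uniformly. For an interval $J$, let $N_J=\#\{i<n:X_i\in J\}$.

In each class there is a constant $B_1$ with $\nu_0(|x|>B_1)\le1/8$. In the normal case $\nu_0$ also has a uniformly bounded fourth moment; see Lemma 5.5(i). By symmetry of the marginal kernel, every finite measure $Q$ satisfies
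$$Q(|\theta|>t)\le2\int_{|x|>t}f_Q(x)dx.\tag{5.3}$$

The next two lemmas adapt i.i.d. arguments from [9] and [16], respectively. In the copula model we suppress $\beta$ from the notation.

**Lemma 5.3.** (i) *If $\epsilon=d_V(f_P(\cdot,\cdot),f_0(\cdot,\cdot))\le1/4$, then $K(f_0(\cdot,\cdot),f_P(\cdot,\cdot))\lesssim\sqrt\epsilon$.*

(ii) *Suppose that $P^*$ has $N\le n$ atoms, all in $[-T,T]$, and that $d_V(f_{P^*}(\cdot,\cdot),f_0(\cdot,\cdot))\lesssim n^{-2}$. Then $I_n\ge\exp\{-CN(T^2+\ell)\}$ with high probability.*

*Proof.* (i) By (5.3), $P([-B_1,B_1])\ge1/2$. Hence $\log_+(f_0/f_P)(y,x)$ is at most $C(1+x^2+y^2)$ in the normal case, and at most $C\log(2+|x|+|y|)$ in the $t$ case. Each bound has a bounded second moment under $f_0$. Now apply the Cauchy–Schwarz inequality to
$$f_0\log_+(f_0/f_P)\le(f_0-f_P)_+\{1+\log_+(f_0/f_P)\}.$$

(ii) Write $P^*$ in stick-breaking form, with last fraction equal to one. Let $A$ be the event that the first $N$ atoms and fractions of the Dirichlet process are within $n^{-4}$ of those of $P^*$. In the copula model, require also $|\beta-\beta_0|\le n^{-4}$. By (**G**), $\Pi(A)\ge\exp\{-CN(T^2+\ell)\}$.

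On $A$ we have $d_V(f_P(\cdot,\cdot),f_0(\cdot,\cdot))\lesssim n^{-2}$. By (i) and the chain rule, $\mathbb E\log R_n(P)\ge-C$. Also $\mathbb E\log_+R_n(P)\le\mathbb ER_n(P)=1$, so $\mathbb E|\log R_n(P)|\lesssim1$. Jensen's and Markov's inequalities give $\log I_n\ge\log\Pi(A)-\ell$ with probability $1-O(1/\ell)$. □

**Lemma 5.4.** *Let $\kappa=2$ for the normal kernel and $\kappa=1$ for the $t$ kernel. For $0<h<1\le A$,*
$$d_W(P,P_0)\lesssim h+A^2h^{-1}e^{Ch^{-\kappa}}d_V(f_P(\cdot),f_0(\cdot))+\int_{|\theta|>A}|\theta|\,d(P+P_0).$$

*Proof.* The Fourier transform of the marginal kernel is at least $ce^{-C|t|^\kappa}$. For the $t$ kernel this holds because the transform equals $\mathbb Ee^{-t^2d/(2\chi^2_d)}$, which is at least $e^{-d|t|/2}\,\mathbb P(\chi_d^2\ge|t|)$.

Let $\zeta$ be an integrable random variable whose characteristic function vanishes outside $[-1,1]$. Let $q$ and $q_0$ be the densities of $\theta+h\zeta$ under $P$ and $P_0$. Fourier inversion gives
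$$\|q-q_0\|_\infty\lesssim h^{-1}e^{Ch^{-\kappa}}d_V(f_P(\cdot),f_0(\cdot)).$$
Moreover, $d_W(P,P_0)\le2h\mathbb E|\zeta|+\int|x||q-q_0|$. Split this integral at $|x|=2A$ and use
$$\int_{|x|>2A}|x|q\le2\int_{|\theta|>A}|\theta|dP+2h\mathbb E|\zeta|,$$
together with the same bound for $q_0$. □

#### 5.2.1. Proof of Theorem 4.1

Let $P_x(d\theta)\propto\phi(x-\theta)P(d\theta)$, and let $m_P(x)$ be its mean. Write $m_0=m_{P_0}$. Given $X_0=x$,
$$X_1=\rho x+(1-\rho)\theta+\sqrt{1-\rho^2}\,\xi,\qquad\theta\sim P_x,\quad\xi\sim N(0,1),$$
with $\theta$ and $\xi$ independent. The measures $P_x$ form an exponential family, so they increase stochastically in $x$. We also have Tweedie's formula [6]:
$$(\log f_P)'(x)=m_P(x)-x,\qquad m_P'(x)=\operatorname{Var}_{P_x}(\theta).\tag{5.4}$$

Put $\lambda=2/(1+\rho)>1$. Under $k_\theta$, the midpoint $U_1=(X_0+X_1)/2$ is $N(\theta,1/\lambda)$. It is independent of $X_1-X_0$, whose law does not involve $\theta$. Hence, for a finite measure $Q$,
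$$R_n(Q)\propto\prod_{i=1}^n\frac{F_Q(U_i)}{f_Q(X_{i-1})},\qquad F_Q(u)=\int\phi(u-\theta)^\lambda dQ(\theta),\quad U_i=\frac{X_{i-1}+X_i}2.\tag{5.5}$$

Let $H_j$ be the Hermite polynomials, so that $\phi(z-\mu)=\phi(z)\sum_jH_j(z)\mu^j/j!$ and $\int|H_j|\phi\le\sqrt{j!}$. If two distributions $P,P'$ on $[-T,T]$ have the same moments of all orders below $N$, where $N\ge4e\lambda T^2$, then
$$d_V(f_P(\cdot,\cdot),f_{P'}(\cdot,\cdot))\le2\sum_{j\ge N}\frac{(\sqrt\lambda T)^j}{\sqrt{j!}}\le2^{2-N}.\tag{5.6}$$

**Lemma 5.5.** *The following hold uniformly over $\mathscr D(a,B)$.*

(i) *For $x\ge B$, $\nu_0((x,\infty))\le f_0(x)/a$, and similarly on the left. The tails of $\nu_0$ and $P_0$ are $O(e^{-at})$. For $1/n\le s\le n^{-1/2}$, the set $\{f_0\ge s\}$ is an interval $[y_-,y_+]$ with $\sqrt\ell\lesssim\pm y_\pm\lesssim\ell$.*

(ii) *On $\{f_0\ge1/n\}$ we have $|(\log f_0)'|\le\sqrt{2\ell}$, $0\le m_0'\le2\ell$ and $\int e^{|\theta|}dP_{0,x}\le n^C$.*

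(iii) *$\operatorname{Var}(N_J)\lesssim n\nu_0(J)$ for every $J$.*

(iv) *$I_n\ge e^{-\ell^5}$ with high probability.*

*Proof.* (i) Integrate (4.1), and use (5.3) and the resulting bound $f_0(x)\ge\frac12\phi(|x|+B_1)$.

(ii) On this set, $\int e^{(\theta-x)^2/2}dP_{0,x}=\{\sqrt{2\pi}f_0(x)\}^{-1}\le n$. Jensen's inequality gives $\int(\theta-x)^2dP_{0,x}\le2\ell$. The claims follow from (5.4) and $|x|\lesssim\ell$.

(iii) Put $b=a/2$ and $t=b(1-\rho)$. Direct calculation gives
$$\mathbb E(e^{bX_1}|X_0=x)=e^{bx+bt}f_0(x+t)/f_0(x).$$
For $x\ge B$ this is at most $e^{-bt}e^{bx}$. For $x\le B$ it is at most $Ce^{b\rho x}$, by stochastic monotonicity of $P_{0,x}$. The reflected bounds hold for $e^{-bX_1}$. Since $|\rho|<1$, the function $V(x)=\cosh(bx)$ satisfies
$$\mathbb E\{V(X_1)|X_0=x\}\le\gamma V(x)+C$$
with a uniform $\gamma<1$. In addition, $f_0(y|x)\ge\frac12\inf_{|\theta|\le B_1}k_\theta(y,x)$, which is a uniform minorization on each sublevel set of $V$.

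Harris's theorem [11] states that such drift and minorization conditions imply
$$|\mathbb E\{\psi(X_m)|X_0=x\}-\textstyle\int\psi\,d\nu_0|\le C\gamma_1^m\{1+V(x)\}\quad\text{for }|\psi|\le1,$$
where $C$ and $\gamma_1<1$ depend only on the constants in those conditions. The chain is reversible and $\int Vd\nu_0<\infty$. The spectral measure of $1_J-\nu_0(J)$ is therefore carried by $[-\gamma_1,\gamma_1]$. The covariance at lag $m$ is then at most $\gamma_1^m\nu_0(J)$, and summing proves (iii).

(iv) Condition $P_0$ on $[-T,T]$ with $T=C\ell$, at a cost $O(n^{-2})$ in total variation. By Carathéodory's theorem and (5.6), Lemma 5.3(ii) applies with $N\lesssim\ell^2$. □

The next lemma recovers the shape of the stationary density almost up to the edge of the data. Monotonicity of $P_x$ takes the place of an entropy bound.

**Lemma 5.6.** *Let $s\le n^{-1/2}$ and $\delta\le1$ satisfy $ns\delta^3\ge\ell^{10}$, and write $\{f_0\ge s\}=[y_-,y_+]$. Outside a nonrandom negligible set of $P$,*
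$$|m_P-m_0|\le3\delta\quad\text{on }[y_-+2,y_+-2].$$

*Proof.* Given $X_0=x$, the variable $Z=(X_1-\rho x)/(1-\rho)$ equals $\theta$ plus independent normal noise of fixed variance. Let $\bar m_P(x)$ be the conditional mean of $Z$ clipped to $[-T,T]$, where $T=C_1\ell$. This function is nondecreasing in $x$. By Lemma 5.5(ii), we can fix $C_1$ so that $|\bar m_0-m_0|\le1/n$ and $|m_0|\le T/8$ on $[y_-,y_+]$.

Divide $[y_-,y_+]$ into cells of length between $\delta/(16\ell)$ and $\delta/(8\ell)$. There are $O(\ell^2/\delta)$ cells, and $m_0$ varies by at most $\delta/4$ on each. By Lemma 5.5(iii) and Chebyshev's inequality, all cells satisfy $N_J\ge ns\delta/(32\ell)$ outside an event of probability $O(\ell^3/(ns\delta^2))=o(1)$.

For a cell $J=[z,z']$, define
$$A_J^+=\{P:\bar m_P(z)>m_0(z)+\delta\},\qquad A_J^-=\{P:\bar m_P(z')<m_0(z')-\delta\}.$$
For $P\in A_J^\pm$, monotonicity gives $\pm(\bar m_P-\bar m_0)\ge\delta/2$ throughout $J$. This inequality is preserved under mixing of transition densities. So Lemma 5.1 applies with the function $\delta1_J/(4T)$.

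On the event above, $N_J\delta^2/T^2\gtrsim\ell^7$. Markov's inequality then gives $\sum_{J,\pm}L_{nA_J^\pm}\le e^{-\ell^6}$ with high probability. By Lemma 5.5(iv), the union of the sets $A^\pm_J$ is negligible.

Outside this union, monotonicity gives $|\bar m_P-m_0|\le2\delta$ on $[y_-+1,y_+-1]$, and hence $|\bar m_P|\le T/4$ there. It remains to remove the clipping.

Let $x\in[y_-+2,y_+-2]$. Since $\bar m_P(x+1)\le T/4$, the event $\{Z\le T/2\}$ has probability at least $1/6$ from the state $x+1$. Thus $P_{x+1}(\theta\le T/2+C)\ge1/12$, and
$$\int e^\theta dP_x=\Big(\int e^{-\theta}dP_{x+1}\Big)^{-1}\lesssim e^{T/2}.$$
The same argument at $x-1$ bounds $\int e^{-\theta}dP_x$. The clipping error is at most the mean of $e^{|Z|-T}$, which is $O(e^{-T/2})$. For $C_1\ge2$ this is below $\delta$. □

Normalize $P$ as $Q=\{f_0(0)/f_P(0)\}P$. By (5.4), Lemma 5.6 gives $|\log(f_Q/f_0)|\lesssim\ell\delta$ on the interval in its statement.

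Apply the lemma with $(s,\delta)=(\ell^{16}/n,\ell^{-2})$, and call the resulting interval $[x_-,x_+]$. Lemma 5.5(ii) shows that
$$f_0(x_\pm)=n^{-1+o(1)}.\tag{5.7}$$
Apply it again with $(s,\delta)=(n^{-1/2},n^{-1/7})$. The complement of this second interval has $\nu_0$-measure at most $n^{-1/2+o(1)}$. We obtain a nonrandom set $\mathscr G_n$, with negligible complement, on which
$$\frac12\le\frac{f_Q}{f_0}\le2\ \text{ on }[x_-,x_+],\qquad\int_{x_-}^{x_+}|f_Q-f_0|\le n^{-1/8},\qquad|(\log f_Q)'(x_\pm)|\le\sqrt{2\ell}+1.\tag{5.8}$$

Set
$$\eta=\frac{\lambda-1}{\lambda+2},\qquad D=\sqrt{2(1-\eta)\ell},\qquad z_\pm=x_\pm\pm D,$$
so that $\lambda(1-\eta)=1+2\eta$. Let $Q_{\rm in}$ be the restriction of $Q$ to $[z_-,z_+]$. For $P\in\mathscr G_n$, we have $0\le f_Q-f_{Q_{\rm in}}\le f_Q(x_-)+f_Q(x_+)$ on $[x_-,x_+]$. Separating $\theta\le x_+$ from $x_+<\theta\le z_+$ gives
$$\int_{x_+}^\infty f_{Q_{\rm in}}\le\{2+1/\phi(D)\}f_Q(x_+)=n^{-\eta+o(1)},$$
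and similarly on the left. Together with (5.3), (5.7) and (5.8), these bounds yield
$$\int|f_{Q_{\rm in}}-f_0|\le n^{-c},\qquad\frac12\le Q([-B_1,B_1])\le2.\tag{5.9}$$

So far the prior has entered only through the lower bound on $I_n$. Its structure is needed to control the mass outside $[z_-,z_+]$.

**Lemma 5.7.** *Outside a negligible set, $\int_{[z_-,z_+]^c}(1+|\theta|)\,d(P+Q)\le1/n$.*

*Proof.* We treat the right side; the left side follows by reflection.

*Step 1: decomposition of the prior.* Write $P=\Gamma/\Gamma(\mathbb R)$, where $\Gamma$ is a gamma process with shape measure $\alpha G_0$ [7]. Since $R_n(\Gamma)=R_n(P)$, we may work with the posterior of $\Gamma$.

Let $S=\Gamma([-B_1,B_1])$. The event $S\notin[e^{-\ell^6},n]$ has prior probability $O(e^{-c\ell^6})$. It is negligible by Lemma 5.5(iv) and the identity $\mathbb EL_{nA}=\Pi(A)$.

Let $J=[x_+-1,x_+]$, let $Y=\Gamma(J)$, and let $\Gamma_+$ be the restriction of $\Gamma$ to $(z_+,\infty)$. Let $W$ consist of the normalized restriction of $\Gamma$ to $J$ and the restriction of $\Gamma$ to the complement of $J\cup(z_+,\infty)$. Under the prior, $W$, $Y$ and $\Gamma_+$ are independent, and $S$ is a function of $W$. Put
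$$w=n^{-1-\eta}S,\qquad E=\Big\{\Gamma_+:\int(1+\theta)d\Gamma_+>e^{-2\ell^6}\Big\}.$$

*Step 2: an event for the data.* Let $\mathcal I=[x_--\ell^{1/4},x_++\ell^{1/4}]$. With high probability,
$$X_0,\dots,X_n\in\mathcal I,\qquad\sum_{i<n}\frac1{f_0(X_i)}\le n\ell^2,\qquad\sum_{i=1}^ne^{-\sqrt{2\ell}(x_+-U_i)}\le n^{\eta/2}.\tag{5.10}$$
The first claim holds because $\nu_0(\mathcal I^c)\lesssim n^{-1}\ell^{16}e^{-a\ell^{1/4}}$. The other two follow from Markov's inequality after restricting the summands to $\mathcal I$. For the third, the density of $U_i$ is at most $\sqrt\lambda f_0$, and
$$f_0(u)e^{-\sqrt{2\ell}(x_+-u)}\le n^{-1+o(1)}\quad\text{on }\mathcal I,$$
by (4.1), (5.7) and Lemma 5.5(ii).

*Step 3: comparison of likelihoods.* Suppose that (5.10) holds, that $P\in\mathscr G_n$ and that $S\in[e^{-\ell^6},n]$. Let $\Gamma'$ correspond to $(W,Y',\Gamma_+')$, where $\Gamma'_+\notin E$ is arbitrary and
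$$Y'=Y\ \text{ if }Y\ge w,\qquad Y'\in[w,2w]\ \text{ if }Y<w.$$
We claim that
$$R_n(\Gamma)\le2R_n(\Gamma').\tag{5.11}$$

Multiply $\Gamma'$ and $\Gamma_+$ by the constant that turns $\Gamma$ into $Q$, and call the results $Q'$ and $Q_+$. Then $Q\le Q'+Q_+$. By (5.9), $Q'(J)\ge\frac12n^{-1-\eta}$. Since $e^{-2\ell^6}\le w$, the positive part of $Q'-Q$ has mass at most $6n^{-1-\eta}$. Thus (5.5) gives
$$\log\frac{R_n(\Gamma)}{R_n(\Gamma')}\le\sum_{i=1}^n\frac{F_{Q_+}(U_i)}{F_{Q'}(U_i)}+\sum_{i<n}\frac{6n^{-1-\eta}}{f_Q(X_i)}.\tag{5.12}$$

By (5.4), $(\log f_Q)''\ge-1$. With (5.8) and the monotonicity of $f_0$ in the tails, this gives $f_Q\ge n^{-o(1)}f_0$ on $\mathcal I$. The second sum in (5.12) is therefore at most $n^{-\eta+o(1)}$.

For the first sum, let $u\in\mathcal I$ and put $z=x_+-u\ge-\ell^{1/4}$. Since $\lambda>1$, the ratio $\phi(t+z)^\lambda/\phi(t)$ decreases in $t\ge D$. Hence
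$$F_{Q_+}(u)\le\frac{f_Q(x_+)}{\phi(D)}\phi(D+z)^\lambda\le\phi(D+z)^\lambda.$$
The mass on $J$ gives $F_{Q'}(u)\ge\frac12n^{-1-\eta}\phi(|z|+1)^\lambda$. Since $\lambda D^2/2=(1+2\eta)\ell$,
$$\frac{F_{Q_+}(u)}{F_{Q'}(u)}\lesssim n^{-\eta}e^{-\lambda Dz+\lambda|z|}\le n^{-\eta+o(1)}e^{-\sqrt{2\ell}\,z}.$$
For $z\ge0$ the last inequality uses $\lambda(D-1)\ge\sqrt{2\ell}$, which holds because $\lambda\sqrt{1-\eta}>1$. For $z<0$ it uses $D|z|=o(\ell)$. By (5.10), the first sum in (5.12) is at most $n^{-\eta/2+o(1)}$. This proves (5.11).

*Step 4: comparison of prior probabilities.* The variable $Y$ is gamma distributed with shape $s_J=\alpha G_0(J)$, and $s_J\lesssim e^{-c\sqrt\ell}$ by (2.1). Since $n^{-2}e^{-\ell^6}\le w\le1$, we have $w^{s_J}\to1$ uniformly. Integrating the gamma density gives
$$\Pi(w\le Y\le2w\mid W)\gtrsim s_J.$$
The Laplace functional of $\Gamma$ at a function $\psi\ge0$ is $\exp\{-\alpha\int\log(1+\psi)dG_0\}$. Markov's inequality and (2.1) therefore give
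$$\Pi(E)\le2\alpha\int_{z_+}^\infty\log\{1+(1+\theta)e^{2\ell^6}\}g(\theta)d\theta\lesssim\ell^6g(z_+)\lesssim\ell^6e^{-cD}s_J.$$

Average (5.11) over $\Gamma_+'$ drawn from the prior conditioned on $E^c$. When $Y<w$, average also over $Y'$ drawn from the prior conditioned on $[w,2w]$. Then integrate over $\Gamma$. By independence, on the event (5.10),
$$\int_{\{P\in\mathscr G_n,\ e^{-\ell^6}\le S\le n,\ \Gamma_+\in E\}}R_n\,d\Pi\le\frac{2\Pi(E)}{1-\Pi(E)}\Big(1+\frac C{s_J}\Big)I_n\lesssim\ell^6e^{-cD}I_n=o(I_n).$$
So $\{\Gamma_+\in E\}$ is negligible. Finally, $P\le\Gamma/S$, and $Q\le2\Gamma/S$ by (5.9). Outside the negligible sets, the integral over $(z_+,\infty)$ is thus at most $3e^{-\ell^6}$. □

*Proof of (4.2).* By (5.9) and Lemma 5.7, $\int|f_Q-f_0|\lesssim n^{-c}$ outside a negligible set. Hence $Q(\mathbb R)=1+O(n^{-c})$ and $d_V(f_P(\cdot),f_0(\cdot))\lesssim n^{-c}$. Apply Lemma 5.4 with $A=C\ell$ and $h=C/\sqrt\ell$, for a large $C$. □

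*Proof of (4.3).* We use the polynomial method of [14, 21]. Assume $M\ge1$, and let $\tilde P$ be $P$ conditioned on $[z_-,z_+]\subset[-C\ell,C\ell]$. Outside a negligible set, $d_W(P,\tilde P)\lesssim\ell/n$ and $d_V(f_{\tilde P}(\cdot),f_0(\cdot))\le n^{-c_0}$ for some $c_0>0$.

Let $N$ be the largest even integer below $c_1\ell/\log\ell$. The representation $H_j(x)=\mathbb E(x+\mathrm i\xi)^j$ gives $\int H_j^2(f_{\tilde P}+f_0)\le(C\ell)^{2N}$ for $j\le N$. For small $c_1$, the Cauchy–Schwarz inequality yields
$$\Big|\int\theta^jd(\tilde P-P_0)\Big|=\Big|\int H_j(f_{\tilde P}-f_0)\Big|\le n^{-c_0/2}(C\ell)^N\le n^{-c_0/4}.\tag{5.13}$$

Let $\psi$ be 1-Lipschitz with $\psi(0)=0$. Jackson's theorem gives a polynomial $q$ of degree at most $N$ with $|q-\psi|\lesssim M/N$ on $[-4M,4M]$. In particular $|q|\le5M$ there. Bernstein's inequality states that
$$|q(4Mz)|\le5M\max_\pm|z\pm\sqrt{z^2-1}|^N\quad\text{for complex }z.$$
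So the coefficients of $q$ are bounded by $5M2^N$, and $|q(\theta)|\le5M\{|\theta|/(2M)\}^N$ for real $|\theta|>4M$. By (5.13), $|\int q\,d(\tilde P-P_0)|\le n^{-c_0/5}$ and
$$\int_{|\theta|>4M}(|q|+|\psi|)d\tilde P\lesssim(2M)^{-N}\int\theta^Nd\tilde P\le2^{1-N}.$$
Thus $|\int\psi\,d(\tilde P-P_0)|\lesssim1/N$ uniformly in $\psi$, which proves (4.3). □

#### 5.2.2. Proof of Theorem 4.2

Put
$$\gamma=\frac1{12d+22},\qquad c_0=\gamma\min(1,d),\qquad b=\frac{c_0}{16},\qquad p=\frac{24}b.$$

We first bound $I_n$. Condition $P_0$ on $[-T,T]$ with $T=n^{2/p}$, at a cost $O(n^{-2})$. Divide this interval into cells of length of order $n^{-b/2}$. On each cell, replace the measure by one with a bounded number of atoms that has the same mass and the same first $\lceil4/b\rceil$ moments.

Every $\theta$-derivative of $k_{\theta,\beta}(\cdot,\cdot)$ has bounded $L_1$ norm. By Taylor's formula, the bivariate density therefore changes by $O(n^{-2})$ in $d_V$. Lemma 5.3(ii), with $N\lesssim Tn^{b/2}$, gives $I_n\ge e^{-n^b}$ with high probability.

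Let $A=n^{2b}$. By (2.1) and Markov's inequality, the event $\int_{|\theta|>A}|\theta|dP>1/n$ has prior probability $O(ne^{-cA})$. It is therefore negligible.

Next put $r=n^\gamma$ and $\delta=1/r$. The logarithms of the kernel and of its marginal have bounded first derivatives in $x$ and $y$. So $\log f_P(y|x)$ is Lipschitz in $(y,x)$, uniformly in $(P,\beta)$. Divide $[-r,r]$ into cells of length of order $\delta$, short enough that $\log(f_P/f_0)(y|x)$ varies by at most $\delta/2$ on each product of two cells.

On $[-r,r]^2$ we have $f_0(y|x)\gtrsim r^{-2d-2}$. From any $x\in[-r,r]$, the true chain therefore enters each cell with probability at least $\pi_n=cr^{-2d-3}$. Let $N_*=N_{[-r,r]}$, and let $N'_J$ count the visits to $J$ at times $1,\dots,n$. Successive conditioning gives
$$\mathbb E\exp\{-N'_J+(1-e^{-1})\pi_nN_*\}\le1.$$
Markov's inequality gives $N_*\ge n/2$ with high probability. Since $N_J\ge N_J'-1$, all cells satisfy $N_J\ge n\pi_n/8$ with high probability.

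For cells $J$ and $J'$, consider the parameters for which $\log(f_P/f_0)(y|x)>\delta$ at some $(x,y)\in J\times J'$. For these, the probability of moving to $J'$ exceeds its true value by at least $\delta\pi_n/4$, from every $x\in J$. The analogous statement holds when the logarithm is below $-\delta$.

There are $O(r^4)$ such sets, and $N_J\delta^2\pi_n^2\gtrsim nr^{-6d-11}=\sqrt n$. By Lemma 5.1 and the bound on $I_n$, outside a negligible set,
$$|\log(f_P/f_0)(y|x)|\le\delta\quad\text{on }[-r,r]^2.\tag{5.14}$$

The kernel is symmetric, so $f_P(y)/f_P(0)=f_P(y|0)/f_P(0|y)$. Hence $\log\{f_P(y)/f_0(y)\}$ is within $2\delta$ of a constant on $[-r,r]$. Both stationary densities give mass $O(n^{-c_0})$ to the complement of this interval, so the constant is $O(n^{-c_0})$. It follows that $d_V(f_P(\cdot),f_0(\cdot))\lesssim n^{-c_0}$. Lemma 5.4, with $A=n^{c_0/8}$ and $h=C/\ell$, gives $d_W(P,P_0)\lesssim1/\ell$.

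Finally we restore $\beta$ to the notation. For $|x|\le1$, (5.14) and the preceding paragraph give $|f_{P,\beta}(x,x)-f_{P_0,\beta_0}(x,x)|\lesssim n^{-c_0}$. Also $|f_{P,\beta}(x,x)-f_{P_0,\beta}(x,x)|\lesssim d_W(P,P_0)$. Therefore
$$|\beta-\beta_0|\int_{-1}^1\!\int k(x-\theta)^2\{2\Psi(x-\theta)-1\}^2dP_0(\theta)\,dx\lesssim1/\ell.$$
The double integral is bounded away from zero, because $P_0([-B_1,B_1])\ge1/2$. □

#### 5.2.3. Proof of Theorem 4.3

In each case we find $P_0,P_1\in\mathscr Q$ with
$$d_W(P_0,P_1)\gtrsim\epsilon_n,\qquad d_V(f_{P_0}(\cdot,\cdot),f_{P_1}(\cdot,\cdot))\lesssim n^{-3}.$$
By the chain rule, the divergence between the two stationary laws of $(X_0,\dots,X_n)$ is at most $nK(f_{P_0}(\cdot,\cdot),f_{P_1}(\cdot,\cdot))$. This tends to zero by Lemma 5.3(i), and Le Cam's two-point argument then gives the theorem. The pairs below are of the kind used for i.i.d. data and moment problems in [5, 14, 21].

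*Case 1.* Take the mixing densities $\phi(\theta)(1\pm\sin\omega\theta)$ with $\omega=C\sqrt\ell$. The stationary densities are proportional to
$$e^{-x^2/4}\{1\pm e^{-\omega^2/4}\sin(\omega x/2)\}.$$
Their logarithmic derivatives are $-x/2+o(1)$ uniformly, so (4.1) holds when $B>2a$. The test function $\omega^{-1}\sin\omega\theta$ gives $d_W\gtrsim1/\omega$.

If $\theta\sim N(0,1)$, its conditional law given $U_1$ is normal with variance $1/(1+\lambda)$. The bivariate densities are therefore within $2\exp\{-\omega^2/(2+2\lambda)\}$ in $d_V$. This is $O(n^{-3})$ for large $C$.

*Case 2.* For $j=0,1$, let $P_j$ be the law of $M\cos\{\pi(2I+j)/N\}$, where $I$ is uniform on $\{0,\dots,N-1\}$. These laws have the same moments of all orders below $N$. A fixed fraction of the mass of $P_0$ lies at distance at least $cM/N$ from the support of $P_1$, so $d_W\gtrsim1/N$. The series in (5.6), with $T=M$, is $O(n^{-3})$ when $N=\lceil C\ell/\log\ell\rceil$ and $C$ is large.

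*Case 3.* For a small $r_0>0$ and complex $|\theta|\le r_0$, the real part of $1+(x-\theta)^2/d$ is at least $c(1+x^2)$. Hence $k(x-\theta)$ is analytic in $\theta$ and bounded by $Ck(x)$, and $\Psi(x-\theta)$ is analytic and bounded. By Cauchy's estimate, the $j$th Taylor coefficient of $\theta\mapsto k_{\theta,\beta_0}(\cdot,\cdot)$ has $L_1$ norm $O(r_0^{-j})$.

Use the pair from Case 2, with $M$ replaced by $\min(M,r_0/2)$. The bivariate densities are then within $O(2^{-N})$ in $d_V$, and $N=\lceil5\ell\rceil$ completes the proof. □
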